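\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{times,amsmath,amssymb,amsthm,microtype}

\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathbb U}
\newcommand{\calI}{\mathcal I}
\newcommand{\calA}{\mathcal A}
\newcommand{\im}{\operatorname{im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dd}{\mathrm d}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\numberwithin{equation}{section}

\title[Energy-optimal singular controls]{A short derivation of energy-optimal
singular controls for linear port-Hamiltonian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Damping a linear port-Hamiltonian system with minimal energy supply is a
singular optimal control problem. Schaller, Zeller, B\"ohm, Sawodny, Tar\'in
and Worthmann showed that state and adjoint nevertheless determine the control,
provided that every actuated direction is damped or penalized. We derive the
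singular control from two identities: a control-free equation for a shifted
adjoint, and a difference of squares. The published statement needs two
corrections, which we justify by an example. The columns of the input matrix
must be independent, and the terms containing the state weight must be changed.
Under the same assumptions, a separate argument shows that the control is almost
everywhere a function of the current state and adjoint for every compact control
set, and not only for boxes.
\end{abstract}

\maketitle

\section{Introduction}

An adaptive building uses actuators to suppress vibrations that would otherwise
have to be absorbed by additional material. In a port-Hamiltonian model of such
a building, the power delivered by the actuators is the product of input and
output, which makes the supplied energy a natural cost. This cost is linear in
the control. The maximum principle therefore does not directly fix the control
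where the switching function vanishes.

For state transitions with box constraints, a formula for the control on such
singular arcs was obtained in \cite[Theorem~8]{SchaPhil21}. The condition used
there was related to the index of the optimality pencil in \cite{FaulKirch23}.
In \cite[Theorem~3.4]{SchaZell23}, the calculation was carried over to
stabilization problems with a state weight $W$ and a compact convex control set.
This last theorem is our subject. Aronna and Mehrmann
\cite[Theorem~3.6]{AronMehr24} treat box constraints and weights on the output
in the framework of Goh and Legendre--Clebsch conditions. Singular trajectories
on faces of a polyhedral control set are studied in \cite{Loku14}. The proofs of
the formulas in \cite{SchaPhil21,SchaZell23,AronMehr24} follow one pattern. The
state and adjoint equations are inserted into the first derivative of the
switching function, both are inserted again into the second derivative, and the
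resulting control terms are merged using the port-Hamiltonian structure.

Our main contribution is a shorter derivation. We use the structure first, to
obtain one equation $(\frac{\dd}{\dd t}+A^\top)p=-2Sx$ in which the control does
not occur. Applying $\frac{\dd}{\dd t}-A^\top$ then gives the formula. The
adjoint equation is not needed a second time, and the control appears in a
single term that already has its final coefficient. We retain the classical
principle of differentiating the switching function twice; what is simplified is
the calculation. The function $p$ is not new either. It is the adjoint for the
cost rewritten by the energy balance. That rewriting appears in
\cite{SchaPhil21,SchaZell23} and belongs to classical dissipativity theory, cf.\
\cite{Will71}. For $W=0$, the corresponding adjoint equation is, up to scaling,
\cite[(2.4a)]{FaulKirch23}.

We also correct and complete the statement. In the arXiv version of
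\cite{SchaZell23}, to which all our citations refer, the formula is right for
$W=0$ but can fail for $W\neq0$, and a rank condition on the input matrix is
left implicit. Moreover, the formula expresses the singular components of the
control through the remaining ones. These can be read off the switching function
if the control set is a box, but not for a general convex set. We settle this
case, which the argument in \cite{SchaZell23} does not cover, in a separate
proposition.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} contains the
short proof and the result on general control sets. Section~\ref{sec:example}
shows on a single-storey structure that both corrections are needed, and
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

We collect the system class and the optimality conditions of \cite{SchaZell23}.

\subsection{Port-Hamiltonian systems}
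Let $J,R,Q,W\in\R^{n\times n}$, where $J$ is skew-symmetric and $R$, $Q$, $W$
are symmetric positive semidefinite, and let $B\in\R^{n\times m}$. We write
\[
A:=(J-R)Q,\qquad S:=QRQ+W,
\]
and consider the system $\dot x=Ax+Bu$ with output $y=B^\top Qx$. Skew-symmetry
of $J$ gives the matrix form of the power balance,
\begin{equation}\label{eq:balance}
QA+A^\top Q=-2QRQ.
\end{equation}

\subsection{The optimality system}
Let $\U\subset\R^m$ be nonempty and compact. The optimal control problem is to
minimize $\int_0^T (x^\top Wx+u^\top y)\,\dd t$ over $u\in L^1(0,T;\U)$ for a
given initial state. Its optimality system reads
\begin{subequations}\label{eq:OS}
\begin{align}
\dot x&=Ax+Bu,\label{eq:state}\\
\dot\lambda&=-A^\top\lambda-2Wx-QBu,\label{eq:adjoint}\\
u&\in F(s),\label{eq:min}
\end{align}
\end{subequations}
where
\[
s:=B^\top(Qx+\lambda),\qquad
F(\sigma):=\operatorname*{arg\,min}_{w\in\U}\sigma^\top w .
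\]
We call $s$ the \emph{switching function}. An \emph{extremal} is a triple
$(x,u,\lambda)$, with $x,\lambda$ absolutely continuous and $u$ measurable, that
satisfies \eqref{eq:OS} almost everywhere on $[0,T]$. As in
\cite[Theorem~3.4]{SchaZell23}, no boundary conditions are imposed.

For $\calI\subset\{1,\dots,m\}$, the subscript $\calI$ selects components of a
vector or columns of $B$, and $\calA$ denotes the complement of $\calI$. As in
\cite{SchaPhil21}, we use that the derivative of an absolutely continuous
function vanishes almost everywhere on the zero set of that function. Indeed, it
vanishes at every non-isolated zero where it exists, and there are at most
countably many isolated zeros.

\section{Optimal control with minimal energy supply}\label{sec:main}

Both results of this section rest on the hypothesis of
\cite[Theorem~3.4]{SchaZell23},
\begin{equation}\label{eq:C}
\im B\cap\ker RQ\cap\ker W=\{0\}.
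\end{equation}

\subsection{The control on singular arcs}
The formula involves the following linear function of state and adjoint:
\begin{equation}\label{eq:v}
v:=\tfrac12(A^2)^\top(Qx+\lambda)+(A^\top S-SA)x.
\end{equation}

\begin{thm}\label{thm:main}
Assume \eqref{eq:C}, let $(x,u,\lambda)$ be an extremal, and let $B_\calI$ have
linearly independent columns. Then $M:=B_\calI^\top SB_\calI$ is invertible, and
\begin{equation}\label{eq:formula}
u_\calI=M^{-1}B_\calI^\top\big[v-SB_\calA u_\calA\big]
\end{equation}
holds almost everywhere on $\{t:s_\calI(t)=0\}$, in particular on every singular
arc with index set~$\calI$.
\end{thm}

\begin{proof}
Put $p:=Qx+\lambda$. By \eqref{eq:state}, \eqref{eq:adjoint} and
\eqref{eq:balance},
\begin{equation}\label{eq:first}
\dot p+A^\top p=(QA+A^\top Q-2W)x=-2Sx.
\end{equation}
Thus $\dot p$ is absolutely continuous, and applying
$\frac{\dd}{\dd t}-A^\top$ gives
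\begin{equation}\label{eq:second}
\ddot p-(A^2)^\top p=2A^\top Sx-2S(Ax+Bu),
\quad\text{that is,}\quad \tfrac12\ddot p=v-SBu.
\end{equation}
Almost everywhere on the zero set of $s_\calI=B_\calI^\top p$ we have
$B_\calI^\top\ddot p=0$, and hence
$Mu_\calI=B_\calI^\top[v-SB_\calA u_\calA]$. Finally, if $Mz=0$, then
$\|R^{1/2}QB_\calI z\|^2+\|W^{1/2}B_\calI z\|^2=z^\top Mz=0$. So $B_\calI z=0$
by \eqref{eq:C}, and $z=0$.
\end{proof}

If $\ker B=\{0\}$ and $\U=\prod_i[\underline u_i,\overline u_i]$ is a box, the
theorem determines the whole control from $x(t)$ and $\lambda(t)$. Namely,
\eqref{eq:min} gives $u_i(t)=\underline u_i$ if $s_i(t)>0$ and
$u_i(t)=\overline u_i$ if $s_i(t)<0$. The other components are given by
\eqref{eq:formula} with $\calI=\{i:s_i(t)=0\}$. As there are finitely many index
sets, this rule is valid for almost every~$t$.

Let us compare \eqref{eq:formula} with the literature. Inserting
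$S=W-\frac12(QA+A^\top Q)$ into \eqref{eq:v} yields
\begin{equation}\label{eq:vexpanded}
v=\tfrac12\big(QA^2x+(A^2)^\top\lambda\big)+(A^\top W-WA)x.
\end{equation}
The formula printed in \cite[Theorem~3.4]{SchaZell23} is
\begin{equation}\label{eq:printed}
u_\calI=M_0^{-1}B_\calI^\top
\big[\tfrac12\big((QA^2-2W)x+(A^2)^\top\lambda\big)-QRQB_\calA u_\calA\big]
\end{equation}
with $M_0=B_\calI^\top QRQB_\calI$. For $W=0$ it coincides with
\eqref{eq:formula}. For general $W$, the proof in \cite{SchaZell23} does not
arrive at \eqref{eq:printed}. It arrives at \eqref{eq:formula}, except that the
term $A^\top W$ in \eqref{eq:vexpanded} has the opposite sign.
Section~\ref{sec:example} refutes both variants. For output weights
$W=QBYB^\top Q$, our formula agrees with \cite[Theorem~3.6]{AronMehr24}.

\subsection{General control constraints}
If $\U$ is not a box, \eqref{eq:min} need not fix $u_\calA$. For example, if
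$\U=\{w\in\R^2:|w_1|+|w_2|\le1\}$ and $s=(1,1)^\top$, then $F(s)$ is an entire
edge, although no component of $s$ vanishes. One can always recover
$Bu=\dot x-Ax$ from the whole trajectory. The next result says that the current
values of state and adjoint suffice. Its proof combines \eqref{eq:second} with
the familiar monotonicity of $-F$ and with Lebesgue's differentiation theorem:
for integrable $f$, almost every $t$ is a \emph{Lebesgue point}, meaning that
$\frac1h\int_{-h}^h\|f(t+\tau)-f(t)\|\,\dd\tau\to0$ as $h\downarrow0$.

\begin{proposition}\label{prop:general}
Assume \eqref{eq:C} and let $\U$ be any nonempty compact set. There is a map
$\kappa:\R^n\times\R^n\to\R^n$, depending only on $J,R,Q,B,W$ and $\U$, such
that every extremal satisfies
\[
Bu(t)=\kappa(x(t),\lambda(t))\qquad\text{for almost every }t.
\]
In particular, if $\ker B=\{0\}$, then $x(t)$ and $\lambda(t)$ determine $u(t)$
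for almost every~$t$.
\end{proposition}

\begin{proof}
For an extremal and $w\in\R^m$, let $d_w(t):=\dist(w,F(s(t)))$. Since $\U$ is
compact, $F$ has a closed graph and $s$ is continuous, $d_w$ is bounded and
lower semicontinuous, hence integrable. Call $t\in(0,T)$ \emph{regular} if
$u(t)\in F(s(t))$ and $t$ is a Lebesgue point of $u$ and of every $d_w$. Because
$|d_w-d_q|\le\|w-q\|$, the last condition need only be checked for
$w\in\mathbb Q^m$. Hence almost every $t$ is regular.

Take two extremals $(x^j,u^j,\lambda^j)$, $j=1,2$, possibly equal, and a regular
time of each, such that the two values of $(x,\lambda)$ at these times agree.
Shift both times to $0$ and put $a:=u^1(0)$, $b:=u^2(0)$. It suffices to show
$Ba=Bb$. We can then define $\kappa$ as this common value at all points visited
by some extremal at a regular time, and as zero elsewhere.

Let $\delta:=s^1-s^2$. Then $\delta(0)=0$, and $\dot\delta(0)=0$ by
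\eqref{eq:first}. By \eqref{eq:second},
$\frac12\ddot\delta=B^\top(v^1-v^2)+B^\top SB(u^2-u^1)$. Here $v^1-v^2$ is
continuous and vanishes at $0$, and $0$ is a Lebesgue point of $u^2-u^1$.
Therefore
\begin{equation}\label{eq:taylor}
\delta(\tau)=\int_0^\tau(\tau-r)\,\ddot\delta(r)\,\dd r
=\tau^2B^\top SB(b-a)+o(\tau^2)\qquad(\tau\downarrow0).
\end{equation}
Both $a$ and $b$ lie in $F(s^1(0))=F(s^2(0))$. Thus the function
\[
\tau\mapsto\dist(b,F(s^1(\tau)))+\dist(a,F(s^2(\tau)))
\]
vanishes at its Lebesgue point $0$, and so it tends to zero along some sequence
of positive times $\tau_k\to0$. Choose $b_k\in F(s^1(\tau_k))$ and
$a_k\in F(s^2(\tau_k))$ with $b_k\to b$ and $a_k\to a$. By the definition
of~$F$,
\[
s^1(\tau_k)^\top(b_k-a_k)\le0\le s^2(\tau_k)^\top(b_k-a_k),
\]
so $\delta(\tau_k)^\top(b_k-a_k)\le0$. Dividing by $\tau_k^2$ and using
\eqref{eq:taylor}, we obtain $(b-a)^\top B^\top SB(b-a)\le0$ in the limit. Hence
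$B(b-a)\in\ker RQ\cap\ker W$, and \eqref{eq:C} gives $Ba=Bb$.
\end{proof}

\section{Active vibration damping of a single-storey structure}
\label{sec:example}

We test the formulas on the structural model of \cite{SchaZell23} with one
degree of freedom, $\ddot q+\dot q+q=u$, and penalize the displacement. With
$x=(\dot q,q)^\top$, this means $Q=I_2$, $R=\operatorname{diag}(1,0)$,
$W=\operatorname{diag}(0,1)$, $S=I_2$, and
\[
B=\begin{bmatrix}1\\0\end{bmatrix},\qquad
A=\begin{bmatrix}-1&-1\\1&0\end{bmatrix},\qquad
A^2=\begin{bmatrix}0&1\\-1&-1\end{bmatrix}.
\]
Condition \eqref{eq:C} holds. Let $\U=[-1,1]$ and
\[
x(t)=e^{-t}\begin{bmatrix}-1\\1\end{bmatrix},\qquad
\lambda(t)=e^{-t}\begin{bmatrix}1\\1\end{bmatrix},\qquad u(t)=e^{-t}.
\]
The right-hand sides of \eqref{eq:state} and \eqref{eq:adjoint} equal
$e^{-t}(1,-1)^\top=\dot x$ and $e^{-t}(-1,-1)^\top=\dot\lambda$, and
$s=x_1+\lambda_1=0$. So this triple is an extremal which is singular on all
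of $[0,T]$.

\subsection{The state weight}
Here $\calI=\{1\}$ and $M=M_0=1$. Formula \eqref{eq:formula} returns
$B^\top v=-e^{-t}+2e^{-t}=u(t)$. The printed formula \eqref{eq:printed} returns
$\frac12(e^{-t}-e^{-t})=0$, and reversing the sign of $A^\top W$ in
\eqref{eq:vexpanded} gives $-e^{-t}$. Neither variant reproduces the control.

\subsection{Redundant actuators}
Now duplicate the column of $B$ and take $\U=[-1,1]^2$. Condition \eqref{eq:C}
still holds, and every admissible control with $u_1+u_2=e^{-t}$ forms an
extremal with the same $x$ and $\lambda$. So without a rank condition only $Bu$
can be determined, which is what Proposition~\ref{prop:general} asserts.

\section{Conclusion and outlook}\label{sec:conclusion}

Under \eqref{eq:C} and for independent actuators, the corrected formula for the
singular control follows from the two identities \eqref{eq:first} and
\eqref{eq:second}. Together with a monotonicity argument, they also show that
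the current state and adjoint determine the control almost everywhere for any
compact control set. For boxes the resulting law is explicit. For general sets
we have proved its existence only, and a computable description would be needed
to use it in a controller.

\end{document}
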